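# The Inverse Problem for the Maximum Z-eigenvalue of Nonnegative Tensors and Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $m\ge3$ and $\kappa_m=m^{1-m/2}$. The maximum Z-eigenvalue of the adjacency tensor of an $m$-uniform hypergraph with at least one edge is an algebraic number not smaller than $\kappa_m$. We prove a converse: every real algebraic number greater than $6\kappa_m$ is the maximum Z-eigenvalue of a connected $m$-uniform hypergraph. This is the one-parameter case of a theorem about functions. Let $h$ be convex, positively homogeneous, semialgebraic and uniformly increasing on $\mathbb R^r_+$. We show that $h(v)$ is exactly the maximum Z-eigenvalue of $\sum_jv_j\mathcal A_j$ for suitable nonnegative symmetric tensors $\mathcal A_j$ of order $m$. If $h$ is also defined over the rationals and exceeds $6\kappa_m$ at the coordinate vectors, then the $\mathcal A_j$ can be taken to be the adjacency tensors of the colour classes of a connected edge-coloured hypergraph. The proof rests on two exact reductions. The first converts a positive polynomial on a simplex into a nonnegative third-order tensor. The second converts a nonnegative rational third-order tensor of spectral norm greater than six into a zero-one tensor of the same spectral norm.

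**KEY WORDS:** Maximum Z-eigenvalue; Nonnegative Tensor; Spectral Hypergraph Theory; Inverse Eigenvalue Problem; Semialgebraic Function; Semismoothness

## 1. INTRODUCTION

Let $\mathcal A=(\mathcal A_{i_1\cdots i_m})$, $1\le i_1,\dots,i_m\le n$, be a real symmetric tensor of order $m$, and write
$$\mathcal Ax^m=\sum_{i_1,\dots,i_m=1}^n\mathcal A_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}.$$
The Z-eigenvalues of $\mathcal A$, introduced by Qi [21] and Lim [14], are the critical values of this form on the Euclidean unit sphere. The largest is
$$\lambda_1^Z(\mathcal A)=\max_{\|x\|=1}\mathcal Ax^m.\tag{1.1}$$
When $\mathcal A$ is the adjacency tensor $\mathcal A_G$ of a uniform hypergraph $G$, this number is, up to normalization, the first eigenvalue of Friedman and Wigderson [8] and the 2-spectral radius of $G$ [18, 19].

Li, Qi and Yu [13] studied the analytic properties of $\lambda_1^Z$ for even $m$. They proved that it is convex, and semismooth of an explicit order which tends to zero as $n$ grows. They also estimated the perturbation function $v\mapsto\lambda_1^Z(\mathcal A+\sum_jv_j\mathcal B_j)$, and showed that a hypergraph is connected exactly when $\lambda_1^Z$ is differentiable at its characteristic tensor. In [13, Remark 4.1] they left open whether the maximum Z-eigenvalue or the maximum H-eigenvalue is the better behaved function. Their work leads to an inverse problem: *which functions, and which numbers, occur as maximum Z-eigenvalues of hypergraphs?* We study this problem for adjacency tensors.

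For graphs there are strong restrictions. The largest eigenvalue is a totally real algebraic integer which dominates its conjugates, and it is a strongly semismooth function of the edge weights [24]. In the converse direction, Estes [4] proved that every totally real algebraic integer is an eigenvalue of a graph, and Salez [22] showed that trees suffice. Shearer [23] proved that the largest eigenvalues of graphs are dense in $[\sqrt{2+\sqrt5},\infty)$. The H-eigenvalues of hypergraphs are still algebraic integers, because the characteristic polynomial of [3] is monic with integer coefficients.

Less is known about Z-eigenvalues. Pearson and Zhang [19] found connected hypergraphs with infinitely many positive eigenvectors for $\lambda_1^Z$. Computing the spectral norm of a tensor is NP-hard [10], and $\exists\mathbb R$-hardness is proved in [16]. The closest arithmetic result known to us is due to Liu and Pikhurko [15]. It concerns the simplex instead of the sphere, and shows that Lagrangians of hypergraph patterns can have arbitrarily large algebraic degree.

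In this paper, we show that for $m\ge3$ algebraicity is the only restriction above an explicit threshold. Let $\kappa_m=m^{1-m/2}$, which is the maximum Z-eigenvalue of a single edge. We prove that **a real number greater than $6\kappa_m$ is the maximum Z-eigenvalue of an $m$-uniform hypergraph if and only if it is algebraic** (Theorem 5.2). For example, $7/2$, $\sqrt[3]{50}$ and $10-\sqrt2$ occur for every $m\ge3$, although none of them is the largest eigenvalue of a graph. No positive number below $\kappa_m$ occurs, so the threshold is optimal within a factor of six.

We obtain the corresponding result for functions. Colour the edges of a hypergraph with $r$ colours and give colour $j$ the weight $v_j\ge0$. The maximum Z-eigenvalue is then a convex, positively homogeneous, nondecreasing function of $v$, semialgebraic over $\mathbb Q$. We show that **every such function occurs, provided that it is uniformly increasing and exceeds $6\kappa_m$ at the coordinate vectors** (Theorem 5.1). In particular, every germ of a finite convex function which is semialgebraic over $\mathbb Q$ is, up to an affine term, a perturbation function of $\lambda_1^Z$ at a connected hypergraph. The maximum H-eigenvalue of a connected hypergraph, by contrast, is analytic in positive edge weights. This decides the comparison raised in [13] for adjacency tensors.

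The paper is organized as follows. Section 2 contains definitions and the necessary conditions. In Section 3, we realize the prescribed function by nonnegative tensors. In Section 4, we replace nonnegative rational tensors by zero-one tensors. Section 5 combines the two steps for hypergraphs, and Section 6 lists the remaining questions. The results quoted from algebraic geometry and probability are stated in the Appendix.

## 2. PRELIMINARIES

Throughout, $m\ge3$ may be even or odd. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual entrywise norms of vectors and tensors, and $e_1,\dots,e_r$ for the coordinate vectors of $\mathbb R^r$. The $k$th tensor power of a vector $u$ is $u^k$. The vector $\mathcal Ax^{m-1}$ is obtained by contracting $m-1$ indices of $\mathcal A$ with $x$. For tensors $\mathcal B_1,\dots,\mathcal B_r$ of the same format, we put $\mathcal B(v)=\sum_jv_j\mathcal B_j$.

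A third-order tensor $\mathcal B$, not necessarily symmetric, is identified with its trilinear form. Its spectral norm is
$$\|\mathcal B\|_\sigma=\max_{\|x\|=\|y\|=\|z\|=1}\mathcal B(x,y,z).$$
For nonnegative tensors, this maximum and the one in (1.1) are attained at nonnegative vectors. Hence both are nondecreasing functions of the entries.

**Lemma 2.1** (Banach [1])
If $\mathcal B$ is a real symmetric third-order tensor, then $\lambda_1^Z(\mathcal B)=\|\mathcal B\|_\sigma$.

Hypergraphs are finite and have no repeated edges. The adjacency tensor [3] of an $m$-uniform hypergraph $G$ has the entry $1/(m-1)!$ at each ordering of each edge, and zeros elsewhere. Thus
$$\mathcal A_Gx^m=m\sum_{e\in E(G)}\prod_{i\in e}x_i.$$

**Lemma 2.2**
For a third-order tensor $\mathcal F$, let $\widehat{\mathcal F}$ be the symmetric $m$th-order tensor whose form, in the variables $(x,y,z,t_1,\dots,t_{m-3})$, is $m\,t_1\cdots t_{m-3}\,\mathcal F(x,y,z)$. Then
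$$\lambda_1^Z(\widehat{\mathcal F})=\kappa_m\|\mathcal F\|_\sigma.$$
If $\mathcal F$ is a zero-one tensor, then $\widehat{\mathcal F}$ is the adjacency tensor of an $m$-partite $m$-uniform hypergraph.

*Proof.* On the unit sphere, the product $\|x\|\|y\|\|z\||t_1|\cdots|t_{m-3}|$ has maximum $m^{-m/2}$. This gives the formula. The hypergraph is obtained by adding the same $m-3$ new vertices to every triple in the support of $\mathcal F$. □

Let $\mathbb F$ be $\mathbb Q$ or $\mathbb R$. A set is *$\mathbb F$-semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities with coefficients in $\mathbb F$. A function is $\mathbb F$-semialgebraic if its graph is. By the Tarski–Seidenberg theorem, real quantifiers may be used in such descriptions. In particular, a singleton $\{\alpha\}\subset\mathbb R$ is $\mathbb Q$-semialgebraic exactly when $\alpha$ is algebraic.

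**Lemma 2.3**
Let $G_1,\dots,G_r$ be $m$-uniform hypergraphs on one vertex set, each with at least one edge. Then $h(v)=\lambda_1^Z(\sum_jv_j\mathcal A_{G_j})$ is convex, positively homogeneous, nondecreasing and $\mathbb Q$-semialgebraic on $\mathbb R^r_+$. Each $h(e_j)$ is an algebraic number not smaller than $\kappa_m$.

*Proof.* By (1.1), $h$ is a maximum of linear functions, and its graph has a first-order description over $\mathbb Q$. Monotonicity was noted above. The lower bound follows by taking $x$ constant on one edge and zero elsewhere. □

**Definition 2.1**
A function $h:\mathbb R^r_+\to\mathbb R$ is *uniformly increasing* if there is $\gamma>0$ such that
$$h(v+w)\ge h(v)+2\gamma\|w\|_1\quad\text{for all }v,w\in\mathbb R^r_+.\tag{2.1}$$
It is *admissible over $\mathbb F$* if it is also convex, positively homogeneous and $\mathbb F$-semialgebraic.

Any nondecreasing function becomes uniformly increasing after adding $\epsilon(v_1+\dots+v_r)$, for any $\epsilon>0$.

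## 3. THE MAXIMUM Z-EIGENVALUE FUNCTION OF NONNEGATIVE TENSORS

In this section, we realize every admissible function by nonnegative tensors. We first express it through a polynomial map of uncontrolled degree on a simplex
$$\Delta=\{y\in\mathbb R^d_+:\ y_1+\dots+y_d=1\}.$$
We then lower the degree to three.

### Polynomial Maps on a Simplex

Polynomial images of balls are studied by Fernando and Ueno [5], and Nash images by Carbone and Fernando [2]. We need control of the field of coefficients but not of the dimension, which allows a direct argument.

**Proposition 3.1**
Let $h$ be admissible over $\mathbb F$. There exist $d$, $\gamma>0$ and a polynomial map $\varphi:\mathbb R^d\to\mathbb R^r$ with coefficients in $\mathbb F$ such that $\varphi_j\ge\gamma$ on $\Delta$ for all $j$, and
$$h(v)=\max_{y\in\Delta}v^T\varphi(y)\quad\text{for all }v\in\mathbb R^r_+.$$

*Proof.*

[Step 1: a convex body] Choose a rational $\gamma>0$ satisfying (2.1), and put
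$$K=\{p\in\mathbb R^r:\ p_j\ge\gamma\text{ for all }j,\ \ v^Tp\le h(v)\text{ for all }v\in\mathbb R^r_+\}.$$
This set is compact, convex and $\mathbb F$-semialgebraic, and it contains $[\gamma,2\gamma]^r$.

Let $p$ be a subgradient of $h$ at a positive vector $v$. By (2.1), $p_j\ge2\gamma$ for all $j$. By homogeneity, $p\in K$ and $v^Tp=h(v)$. Hence $h(v)=\max_{p\in K}v^Tp$ for positive $v$. Monotonicity and subadditivity give $|h(v)-h(w)|\le\sum_j|v_j-w_j|h(e_j)$, so this formula extends to $\mathbb R^r_+$. It therefore suffices to find $\varphi$ with $\varphi(\Delta)=K$.

[Step 2: a smooth cover] By Lemma A.1, $K$ is a finite union of compact sets $\{f_1\ge0,\dots,f_k\ge0\}$ with the $f_i$ defined over $\mathbb F$. Each is the projection of the compact real locus of the affine variety given by $f_i(p)=t_i^2$, $1\le i\le k$.

Let $V$ be an $\mathbb F$-irreducible component of such a variety. Let $\widetilde V\subseteq V\times\mathbb P^s$ be a resolution as in Lemma A.2. Remove from it the locus $z_0^2+\dots+z_s^2=0$, where the $z_i$ are the coordinates of $\mathbb P^s$. What remains is smooth and affine, and has the same compact real locus as $\widetilde V$. The image of this real locus contains every smooth real point of $V$.

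Repeat the construction on the components of the singular locus of $V$, which have smaller dimension. Taking the disjoint union of the finitely many resulting varieties, we obtain a smooth affine $\mathbb F$-variety $Y\subseteq\mathbb A^{d-1}$, possibly with components of different dimensions, and a polynomial map $\pi$ over $\mathbb F$, such that
$$Y(\mathbb R)\text{ is compact and }\pi(Y(\mathbb R))=K.$$

[Step 3: the polynomial map] Let the entries of $g=(g_1,\dots,g_l)$ generate the ideal $I$ of $Y$. Near each real point of $Y$, some of the $g_i$ have independent gradients and define $Y$. The implicit function theorem and compactness give
$$\operatorname{dist}(y,Y(\mathbb R))\le C\|g(y)\|\tag{3.1}$$
on any bounded set, with $C$ depending on that set.

Choose a $(d-1)$-dimensional simplex $\Sigma\supseteq Y(\mathbb R)$ with rational vertices. Scale $g$ by a rational number so that $q=\|g\|^2\le1$ on $\Sigma$. By Lemma A.3, there is a polynomial map $\theta$ over $\mathbb F$ which fixes $Y$ pointwise and satisfies $g_i\circ\theta\in I^2$. Applying (3.1) at $\theta(y)$, and using that $\pi$ is Lipschitz on bounded sets, we get
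$$\operatorname{dist}(\pi(\theta(y)),K)\le C'q(y)\quad\text{for }y\in\Sigma.$$

Let $p_0$ be a rational interior point of $K$. For a sufficiently large integer $k$, it follows that $\pi(\theta(y))-p_0\in(1+kq(y))(K-p_0)$ on $\Sigma$. Define
$$\varphi(y)=p_0+(1-q(y))^k\big(\pi(\theta(y))-p_0\big).$$
Since $0\le(1-q)^k(1+kq)\le1$, we have $\varphi(\Sigma)\subseteq K$. Since $\varphi=\pi$ on $Y(\mathbb R)$, equality holds. Barycentric coordinates identify $\Sigma$ with $\Delta$. □

### Reduction to Order Three

Nesterov [17] encoded certain quadratic programs on a simplex by cubic forms on a sphere. We need an encoding which works in every degree, depends linearly on the polynomial, and has nonnegative coefficients when the polynomial is close to a positive constant. We obtain it by inserting weights into the trace of the cube of a matrix.

Fix $d,D\ge1$, and let $\Omega$ be the set of triples $(a,b,c)$ of nonnegative integers with $a+b+c=D$.

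**Lemma 3.1**
There are rational numbers $\omega_{abc}$, $(a,b,c)\in\Omega$, with sum one, such that
$$\sum_{\Omega}\omega_{abc}\big(\psi(a)+\psi(b)+\psi(c)\big)=0$$
for every $\psi:\{0,\dots,D\}\to\mathbb R$ with $\psi(D-1)=\psi(D)=0$.

*Proof.* The functions $\psi(a)+\psi(b)+\psi(c)$ form a rational subspace of $\mathbb R^\Omega$. It suffices to show that this subspace does not contain the constant function one.

Suppose it does. Comparing the triples $(a,1,D-1-a)$ and $(a+1,0,D-1-a)$ gives $\psi(a+1)-\psi(a)=\psi(1)-\psi(0)$ for $0\le a<D$. So $\psi$ is affine. It has two zeros, hence $\psi=0$, a contradiction. □

Let $S$ be the space of symmetric tensors of order $2D$ and dimension $d$. We also view $\mathcal X\in S$ as a symmetric matrix $(\mathcal X_{IJ})$ indexed by $I,J\in\{1,\dots,d\}^D$. The expression $\operatorname{tr}\mathcal X^3$ refers to this matrix.

**Lemma 3.2**
Let $\mathcal X\in S$, $\|\mathcal X\|=1$ and $\delta=1-\operatorname{tr}\mathcal X^3$. Then $\delta\ge0$, and $\mathcal X=\mu u^{2D}+\mathcal N$, where $\|u\|=1$, $|\mu|\le1$, $\mathcal N\in S$ and
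$$\mathcal Nu^{2D-1}=0,\qquad\|\mathcal N\|^2=1-\mu^2\le24D\delta.$$

*Proof.* Let $\nu$ be the largest eigenvalue of the matrix $\mathcal X$, and let $w$ be a corresponding unit eigenvector. Then $1-\delta=\operatorname{tr}\mathcal X^3\le\nu\le1$. So $\delta\ge0$, and $\mathcal Z=ww^T$ satisfies $\|\mathcal X-\mathcal Z\|^2=2-2\nu\le2\delta$.

Let $\tau$ exchange the first and the $(D+1)$st tensor indices. Since $\tau\mathcal X=\mathcal X$, we have $\|\mathcal Z-\tau\mathcal Z\|^2\le8\delta$. Equivalently, $\langle\mathcal Z,\tau\mathcal Z\rangle\ge1-4\delta$.

Arrange $w$ as a $d\times d^{D-1}$ matrix $W$, and put $R=WW^T$. Then $R$ is positive semidefinite, $\operatorname{tr}R=1$ and $\operatorname{tr}R^2=\langle\mathcal Z,\tau\mathcal Z\rangle$. Thus some unit vector $\xi$ satisfies $\xi^TR\xi\ge1-4\delta$.

Let $P_i$ be the orthogonal projection onto $\xi^\perp$, acting on the $i$th tensor index. We have $\|P_1\mathcal Z\|^2=1-\xi^TR\xi\le4\delta$. By the symmetry of $\mathcal X$,
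$$\|P_i\mathcal X\|^2=\|P_1\mathcal X\|^2\le(2+\sqrt2)^2\delta\le12\delta.$$
The $P_i$ commute, and their common kernel is spanned by $\xi^{2D}$. Therefore
$$1-(\mathcal X\xi^{2D})^2\le\sum_{i=1}^{2D}\|P_i\mathcal X\|^2\le24D\delta.$$

Now let $u$ maximize $|\mathcal Xu^{2D}|$ on the unit sphere, and put $\mu=\mathcal Xu^{2D}$. Then $\mathcal Xu^{2D-1}=\mu u$, and $\mathcal N=\mathcal X-\mu u^{2D}$ has the required properties. □

For a symmetric tensor $\mathcal P$ of order $D$ and dimension $d$, define
$$w_{\mathcal P}(I,J,K)=\sum_\Omega\omega_{abc}\,\mathcal P_{i_1\cdots i_a\,j_1\cdots j_b\,k_1\cdots k_c},$$
$$T_{\mathcal P}(\mathcal X)=\sum_{I,J,K}w_{\mathcal P}(I,J,K)\,\mathcal X_{IJ}\mathcal X_{JK}\mathcal X_{KI}.$$
Here $I=(i_1,\dots,i_D)$, and similarly for $J$ and $K$. Both expressions are linear in $\mathcal P$. For the all-ones tensor $\mathcal J$ we have $w_{\mathcal J}=1$ and $T_{\mathcal J}(\mathcal X)=\operatorname{tr}\mathcal X^3$.

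**Proposition 3.2**
There is $C_0>0$, depending only on $d$ and $D$, for which the following statements hold.

(i) $|w_{\mathcal P}(I,J,K)|\le C_0\|\mathcal P\|_\infty$.

(ii) If $\|u\|=1$ and $y=(u_1^2,\dots,u_d^2)$, then $T_{\mathcal P}(u^{2D})=\mathcal Py^D$.

(iii) For every $\mathcal X\in S$ with $\|\mathcal X\|=1$, there is $y\in\Delta$ such that, for all $\mathcal P$,
$$|T_{\mathcal P}(\mathcal X)-\mathcal Py^D|\le C_0\|\mathcal P\|_\infty(1-\operatorname{tr}\mathcal X^3).$$

*Proof.* Statement (i) is immediate. Below, $u_I=u_{i_1}\cdots u_{i_D}$, and similarly for other multi-indices and for $y$.

[Proof of (ii)] At $\mathcal X=u^{2D}$, the product $\mathcal X_{IJ}\mathcal X_{JK}\mathcal X_{KI}$ equals $y_Iy_Jy_K$. Since $\sum_iy_i=1$, each $(a,b,c)$ contributes $\omega_{abc}\mathcal Py^D$. The $\omega_{abc}$ have sum one.

[Proof of (iii)] Write $\mathcal X=\mu u^{2D}+\mathcal N$ as in Lemma 3.2, and put $y_i=u_i^2$. We first show that the part of $T_{\mathcal P}(\mathcal X)$ which is linear in $\mathcal N$ vanishes. For $0\le c\le D$, let
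$$\psi(c)=\sum_{L\in\{1,\dots,d\}^{2D}}\ \sum_{k_1,\dots,k_c}\mathcal N_Lu_L\,\mathcal P_{l_1\cdots l_{D-c}\,k_1\cdots k_c}\,y_{k_1}\cdots y_{k_c}.$$
For $c=D-1$ and $c=D$, at least $2D-1$ indices of $\mathcal N$ are contracted with $u$ alone. Since $\mathcal Nu^{2D-1}=0$, we get $\psi(D-1)=\psi(D)=0$.

Putting $\mathcal N$ in the factor $\mathcal X_{IJ}$ and $u^{2D}$ in the other two factors gives $\mathcal N_{IJ}u_Iu_Jy_K$. By the symmetry of $\mathcal N$ and $\mathcal P$, the triple $(a,b,c)$ then contributes $\omega_{abc}\psi(c)$. The other two positions of $\mathcal N$ give $\omega_{abc}\psi(a)$ and $\omega_{abc}\psi(b)$. The total is zero by Lemma 3.1.

The remaining terms involving $\mathcal N$ are at least quadratic in $\mathcal N$. Hence
$$T_{\mathcal P}(\mathcal X)=\mu^3\mathcal Py^D+O(\|\mathcal P\|_\infty\delta),$$
with a constant depending only on $d$ and $D$. Taking $\mathcal P=\mathcal J$ shows that $\mu^3=1+O(\delta)$. Since $|\mathcal Py^D|\le\|\mathcal P\|_\infty$, statement (iii) follows. □

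We can now prove the main result of this section.

**Theorem 3.1**
Let $h$ be admissible over $\mathbb F$.

(i) There are nonnegative symmetric third-order tensors $\mathcal B_1,\dots,\mathcal B_r$ with entries in $\mathbb F$ such that
$$\lambda_1^Z(\mathcal B(v))=\|\mathcal B(v)\|_\sigma=h(v)\quad\text{for all }v\in\mathbb R^r_+.$$

(ii) For every $m\ge3$, there are nonnegative real symmetric $m$th-order tensors $\mathcal A_1,\dots,\mathcal A_r$ with $\lambda_1^Z(\mathcal A(v))=h(v)$ for all $v\in\mathbb R^r_+$.

*Proof.*

[Proof of (i)] Take $\varphi$ and $\gamma$ from Proposition 3.1. Multiplying monomials by powers of $\sum_iy_i$, we may write $\varphi_j(y)=\Phi_j(y,\dots,y)$ on $\Delta$, where the $\Phi_j$ are symmetric $D$-linear forms over $\mathbb F$ with a common $D\ge1$. This fixes $d$, $D$ and $C_0$.

By iterated barycentric subdivision, divide $\Delta$ into finitely many simplices with rational vertices. Make them so small that, for each simplex $\Sigma$ with vertices $s_1,\dots,s_d$,
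$$|\Phi_j(s_{i_1},\dots,s_{i_D})-\varphi_j(s_1)|\le\gamma/C_0\quad\text{for all }j,i_1,\dots,i_D.$$
Fix $\Sigma$, and let $\mathcal P_j$ be the tensor with entries $\Phi_j(s_{i_1},\dots,s_{i_D})$. Then $\mathcal P_jy^D=\varphi_j(\sum_iy_is_i)$ for $y\in\Delta$, and
$$\mathcal P_j=p_j\mathcal J+\mathcal Q_j,\qquad p_j=\varphi_j(s_1)\ge\gamma,\qquad\|\mathcal Q_j\|_\infty\le\gamma/C_0.$$
By Proposition 3.2(i), all the weights $w_{\mathcal P_j}=p_j+w_{\mathcal Q_j}$ are nonnegative.

Let $v\in\mathbb R^r_+$, let $\mathcal X\in S$ have norm one, and put $\delta=1-\operatorname{tr}\mathcal X^3$. With $y$ from Proposition 3.2(iii),
$$\sum_jv_jT_{\mathcal P_j}(\mathcal X)\le\sum_jv_j\big(p_j(1-\delta)+\mathcal Q_jy^D+\gamma\delta\big)\le\sum_jv_j\mathcal P_jy^D.$$
Together with Proposition 3.2(ii), this gives
$$\max_{\mathcal X\in S,\ \|\mathcal X\|=1}\ \sum_jv_jT_{\mathcal P_j}(\mathcal X)=\max_{y\in\Sigma}v^T\varphi(y)=:h_\Sigma(v).\tag{3.2}$$

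Let $\Pi$ be the symmetrization map on all tensors of order $2D$ and dimension $d$. It is the orthogonal projection onto $S$, and its matrix is nonnegative and rational. Thus $T_{\mathcal P_j}\circ\Pi$ is a cubic form on $\mathbb R^{d^{2D}}$ with nonnegative coefficients in $\mathbb F$. As $h_\Sigma(v)\ge0$, composing with $\Pi$ does not change the maximum in (3.2).

Finally, use a separate block of variables $\mathcal X_\Sigma$ for each $\Sigma$. Let $\mathcal B_j$ be the symmetric tensor of the sum of the corresponding cubic forms. By (3.2), the form of $\mathcal B(v)$ is bounded on the unit sphere by
$$\sum_\Sigma h_\Sigma(v)\|\mathcal X_\Sigma\|^3\le\max_\Sigma h_\Sigma(v)=h(v).$$
Equality is attained using a single block. Lemma 2.1 gives the assertion about the spectral norm.

[Proof of (ii)] Take $\mathcal A_j=\kappa_m^{-1}\widehat{\mathcal B}_j$ and apply Lemma 2.2. □

## 4. EXACT ROUNDING TO ZERO-ONE TENSORS

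In this section, we remove the weights. Each index is replaced by a block of $N$ vertices, and each entry by a regular hypergraph with $O(N^{3/2})$ edges. At this density, vectors which are constant on blocks reproduce the original form without any scaling factor. We will show that the deviation from the mean has spectral norm at most $6+o(1)$. Regularity then prevents this deviation from increasing the maximum.

Fix nonnegative rational $n\times n\times n$ tensors $\mathcal B_1,\dots,\mathcal B_r$. Let $N$ tend to infinity through the perfect squares for which all the numbers $(\mathcal B_j)_{abc}\sqrt N$ are integers, and put $L=\log N$. In this section, $C$ denotes positive constants which depend only on the $\mathcal B_j$.

Take three disjoint copies $X,Y,Z$ of $\{1,\dots,n\}\times\{1,\dots,N\}$. For each $j,a,b,c$, choose $(\mathcal B_j)_{abc}\sqrt N$ matchings of the form
$$\big\{\big((a,s),(b,\sigma(s)),(c,\sigma'(s))\big):\ 1\le s\le N\big\}\subseteq X\times Y\times Z,$$
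and give them colour $j$. All the permutations $\sigma,\sigma'$ are independent and uniformly distributed. The total number $M$ of matchings is at most $C\sqrt N$. We call their triples *edges*.

Let $\mathcal F_j$ be the sum of the indicator tensors of the matchings of colour $j$. Let $\mathcal M_j$ be its expectation, and put $\mathcal E_j=\mathcal F_j-\mathcal M_j$.

Call a vector *flat* if it is constant on each block $\{a\}\times\{1,\dots,N\}$. Write $x=x_0+x_1$, where $x_0$ is the orthogonal projection of $x$ onto the flat vectors. The entries of $\mathcal M_j$ are $N^{-3/2}(\mathcal B_j)_{abc}$, so
$$\mathcal M(v)(x,y,z)=\mathcal M(v)(x_0,y_0,z_0),\qquad\|\mathcal M(v)\|_\sigma=\|\mathcal B(v)\|_\sigma.\tag{4.1}$$
If two arguments are flat, the value of a matching does not depend on $\sigma$ and $\sigma'$. Therefore
$$\mathcal E_j(x,y,z)=0\quad\text{whenever two of }x,y,z\text{ are flat.}\tag{4.2}$$

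**Lemma 4.1**
For all sufficiently large $N$ as above, the matchings can be chosen so that the following statements hold.

(1) No triple belongs to two matchings.

(2) Any two vertices lie together in at most four edges.

(3) For every set $U$ of at most $3L^8$ vertices, one can select a vertex from each edge meeting $U$ so that the selected vertices are distinct.

(4) If one of $x,y,z$ is flat, then $|\mathcal E_j(x,y,z)|\le CN^{-1/4}L\,\|x\|\|y\|\|z\|$.

(5) Let $A\subseteq X$, $A'\subseteq Y$, $A''\subseteq Z$, and let $a_1\le a_2\le a_3$ be their sizes in increasing order. Then
$$|\mathcal E_j(\mathbf 1_A,\mathbf 1_{A'},\mathbf 1_{A''})|\le CL\big(N^{-1/4}\sqrt{a_1a_2a_3}+\sqrt{a_2a_3}\big).$$

*Proof.* We show that the probability of (1) is bounded away from zero, and that each of (2)–(5) has probability $1-o(1)$.

[Proof of (1)] Expose the matchings one at a time. Fewer than $MN$ triples have been used at any stage, and each belongs to the next matching with probability at most $N^{-2}$. So (1) has probability at least $(1-M/N)^M$. This is bounded away from zero because $M\le C\sqrt N$.

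[Proof of (2)] A matching contains $i$ prescribed distinct triples with probability either zero or $((N-i)!/N!)^2\le(\mathrm e/N)^{2i}$. Summing over assignments of triples to matchings gives
$$\Pr(k\text{ prescribed distinct triples are edges})\le(M\mathrm e^2N^{-2})^k\le(CN^{-3/2})^k.\tag{4.3}$$
There are $O(N^7)$ choices of five triples containing a common pair. Hence (2) fails with probability $O(N^{-1/2})$.

[Proof of (3)] If (3) fails, Hall's theorem gives a set $V$ of $s\ge1$ vertices which contains at least $s$ edges meeting $U$. There are at most $(CN/s)^s$ choices of $V$ and at most $2^s$ choices of $U\cap V$. At most $3L^8s^2$ triples in $V$ meet $U$, so there are at most $(CL^8s)^s$ choices of $s$ such triples. By (4.3), the failure probability is at most
$$\sum_{s\ge1}(CL^8N^{-1/2})^s=o(1).$$

[Proof of (4)] Suppose that $x$ is flat; the other cases are the same. Its entries are at most $N^{-1/2}\|x\|$ in absolute value. For fixed $j,a,b,c$, the projections of the matchings to $Y\times Z$ are at most $C\sqrt N$ independent uniform permutation matrices. After subtracting their means, they have operator norm at most one. By Lemma A.5, the sum of these centred matrices has operator norm at most $N^{1/4}L$ with probability $1-o(1)$. Summing over $a,b,c$ proves (4).

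[Proof of (5)] We may assume $a_1\ge1$. Put $f=\mathcal F_j(\mathbf 1_A,\mathbf 1_{A'},\mathbf 1_{A''})$ and $\bar f=\mathbb Ef$, so that $\bar f\le CN^{-3/2}a_1a_2a_3$.

The contribution of one matching to $f$ has the form $f'=|P\cap\sigma^{-1}P'\cap\sigma'^{-1}P''|$, where $P,P',P''\subseteq\{1,\dots,N\}$. Apply Lemma A.4 first to $\sigma'$ and then to $\sigma$. For every $\zeta>0$, this gives
$$\mathbb E\zeta^{f'}\le\big(1+|P'||P''|N^{-2}(\zeta-1)\big)^{|P|}\le\exp\big((\zeta-1)\mathbb Ef'\big).$$
By independence, $\mathbb E\zeta^f\le\exp((\zeta-1)\bar f)$. The usual Chernoff bounds follow, and in particular
$$\Pr\Big(|f-\bar f|>2\sqrt{\bar fs}+2s\Big)\le2\mathrm e^{-s}\quad\text{for }s>0.\tag{4.4}$$

There are at most $(nN+1)^{3a_3}$ triples of sets with largest size $a_3$. Take $s=4a_3L$ in (4.4) and use $a_3\le nN$. With probability $1-o(1)$, all triples of sets satisfy
$$|f-\bar f|\le CL\big(N^{-1/4}\sqrt{a_1a_2a_3}+a_3\big).\tag{4.5}$$

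Next, replace the largest set by its whole class. This can only increase $f$ and $\bar f$, and the new expectation is at most $CN^{-1/2}a_1a_2$. For a given $a_2$, there are at most $3(nN+1)^{2a_2}$ enlarged triples. Applying (4.4) to them with $s=4a_2L$ shows that, with probability $1-o(1)$, all the original triples also satisfy
$$|f-\bar f|\le\max\{f,\bar f\}\le CL\big(N^{-1/2}a_1a_2+a_2\big).\tag{4.6}$$

The minimum of two nonnegative numbers is at most their geometric mean. Hence
$$\min\{a_3,\ N^{-1/2}a_1a_2+a_2\}\le N^{-1/4}\sqrt{a_1a_2a_3}+\sqrt{a_2a_3}.$$
Combining (4.5) and (4.6) now proves (5). □

The next proof treats large and small coordinates separately, in the spirit of the Kahn–Szemerédi argument for random regular graphs [7]. For eigenvalue bounds for random hypergraphs, see [8].

**Lemma 4.2**
For matchings as in Lemma 4.1 and all $v\in\mathbb R^r_+$,
$$\|\mathcal E(v)\|_\sigma\le(6+C/L)\|v\|_\infty.$$

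*Proof.* Let $\|v\|_\infty=1$, and let $x,y,z$ be unit vectors. Let $U$ be the set of vertices whose coordinate exceeds $L^{-4}$ in absolute value, so that $|U|\le3L^8$. Let $x',y',z'$ be obtained by setting the coordinates in $U$ to zero.

The difference $\mathcal F(v)(x,y,z)-\mathcal F(v)(x',y',z')$ is a sum over the edges meeting $U$. By (1), each edge has weight at most one. Select distinct vertices as in (3). For the edges $(i,k,l)$ whose selected vertex lies in $X$, the Cauchy–Schwarz inequality and (2) give
$$\sum|x_iy_kz_l|\le\Big(\sum x_i^2\Big)^{1/2}\Big(\sum y_k^2z_l^2\Big)^{1/2}\le2.$$
The same bound holds for $Y$ and for $Z$. Thus
$$|\mathcal F(v)(x,y,z)-\mathcal F(v)(x',y',z')|\le6.\tag{4.7}$$

The flat parts of $x-x'$, $y-y'$ and $z-z'$ have norm at most $\sqrt{|U|/N}$. By (4.1),
$$|\mathcal M(v)(x,y,z)-\mathcal M(v)(x',y',z')|\le CL^4N^{-1/2}.\tag{4.8}$$

It remains to estimate $\mathcal E_j(x',y',z')$. At the cost of a factor of eight, we may assume that the three vectors are nonnegative. Write
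$$x'=\int_0^{L^{-4}}\mathbf 1_{A(s)}\,ds,\qquad A(s)=\{i:x'_i>s\}.$$
Since $|A(s)|\le\min\{nN,s^{-2}\}$, we have $\int_0^{L^{-4}}|A(s)|^{1/2}ds\le CL$. Decompose $y'$ and $z'$ in the same way. In (5), bound $\sqrt{a_2a_3}$ by the sum of the square roots of the three pairwise products of sizes, and integrate. This gives
$$|\mathcal E_j(x',y',z')|\le CL\big(N^{-1/4}L^3+L^{-4}L^2\big)\le C/L.$$
Together with (4.7) and (4.8), this proves the lemma. □

**Theorem 4.1**
Let $\mathcal B_1,\dots,\mathcal B_r$ be nonnegative rational $n\times n\times n$ tensors with $\|\mathcal B_j\|_\sigma>6$ for all $j$. Then there are zero-one third-order tensors $\mathcal F_1,\dots,\mathcal F_r$ with pairwise disjoint supports such that
$$\|\mathcal F(v)\|_\sigma=\|\mathcal B(v)\|_\sigma\quad\text{for all }v\in\mathbb R^r_+.$$

*Proof.* Choose $\eta>0$ with $\|\mathcal B_j\|_\sigma\ge6+4\eta$ for all $j$, and take matchings as in Lemma 4.1. By (1), the $\mathcal F_j$ are zero-one tensors with disjoint supports.

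By homogeneity, we may assume $\|v\|_\infty=1$. Monotonicity gives $\lambda:=\|\mathcal B(v)\|_\sigma\ge6+4\eta$. Take $N$ large, independently of $v$. Then Lemma 4.2 gives $\|\mathcal E(v)\|_\sigma\le6+\eta$, and (4) gives $|\mathcal E(v)(x,y,z)|\le\eta\|x\|\|y\|\|z\|$ whenever one argument is flat.

For unit vectors $x,y,z$, put $\alpha_i=\|x_i\|$, $\beta_i=\|y_i\|$ and $\gamma_i=\|z_i\|$, where $i=0,1$ refers to the flat part and its complement. By (4.1) and (4.2),
$$\mathcal F(v)(x,y,z)\le\lambda\alpha_0\beta_0\gamma_0+(6+\eta)\alpha_1\beta_1\gamma_1+\eta(\alpha_0\beta_1\gamma_1+\alpha_1\beta_0\gamma_1+\alpha_1\beta_1\gamma_0).$$
Each of the last four products is at most $1-\alpha_0\beta_0\gamma_0$. For instance, for $i=0,1$,
$$\alpha_0\beta_0\gamma_0+\alpha_i\beta_1\gamma_1\le\beta_0\gamma_0+\beta_1\gamma_1\le1.$$
Consequently,
$$\mathcal F(v)(x,y,z)\le\lambda\alpha_0\beta_0\gamma_0+(6+4\eta)(1-\alpha_0\beta_0\gamma_0)\le\lambda.$$
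By (4.1) and (4.2), the value $\lambda$ is attained at flat vectors. □

## 5. APPLICATION TO SPECTRAL HYPERGRAPH THEORY

We now combine the two reductions.

**Theorem 5.1**
Let $m\ge3$. Let $h:\mathbb R^r_+\to\mathbb R$ be convex, positively homogeneous, uniformly increasing and $\mathbb Q$-semialgebraic, with $h(e_j)>6\kappa_m$ for all $j$. Then there is a connected $m$-partite $m$-uniform hypergraph $G$, which is the edge-disjoint union of spanning subhypergraphs $G_1,\dots,G_r$, such that
$$\lambda_1^Z\Big(\sum_{j=1}^rv_j\mathcal A_{G_j}\Big)=h(v)\quad\text{for all }v\in\mathbb R^r_+.$$

*Proof.* Since $\kappa_m$ is algebraic, $h/\kappa_m$ is admissible over $\mathbb Q$. Theorem 3.1(i) gives nonnegative rational tensors $\mathcal B_j$ with $\|\mathcal B(v)\|_\sigma=h(v)/\kappa_m$. In particular, $\|\mathcal B_j\|_\sigma>6$. Theorem 4.1 then gives zero-one tensors $\mathcal F_j$ with disjoint supports and
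$$\|\mathcal F(v)\|_\sigma=h(v)/\kappa_m.$$

Their supports form an edge-coloured tripartite hypergraph with classes $X,Y,Z$. Delete its isolated vertices. Choose one vertex of $X$ in each connected component, and identify the chosen vertices. The resulting hypergraph is connected and has no repeated edges.

This operation preserves the spectral norm. To see this, let $\mathcal F^k(v)$, $y^k$ and $z^k$ denote restrictions to the $k$th original component. Both before and after the identification, unit vectors satisfy
$$\mathcal F(v)(x,y,z)\le\sum_k\|\mathcal F^k(v)\|_\sigma\|y^k\|\|z^k\|\le\max_k\|\mathcal F^k(v)\|_\sigma,$$
and equality is attained on one component. The conclusion now follows from Lemma 2.2. □

**Theorem 5.2**
Let $m\ge3$ and let $\alpha>6m^{1-m/2}$ be a real number. The following statements are equivalent.

(1) $\alpha$ is algebraic.

(2) $\alpha=\lambda_1^Z(\mathcal A_G)$ for some $m$-uniform hypergraph $G$.

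(3) $\alpha=\lambda_1^Z(\mathcal A_G)$ for some connected $m$-partite $m$-uniform hypergraph $G$.

*Proof.* For (1)⇒(3), apply Theorem 5.1 with $r=1$ and $h(v)=\alpha v$. The implication (3)⇒(2) is trivial, and (2)⇒(1) follows from Lemma 2.3. □

We next turn to the perturbation functions considered in [13, Proposition 3.1]. Locally, and up to an affine term, the monotonicity and threshold assumptions are not needed.

**Corollary 5.1**
Let $m\ge3$, and let $g$ be a finite convex $\mathbb Q$-semialgebraic function on an open ball about $0\in\mathbb R^k$. There are a connected $m$-uniform hypergraph $G$, edge-disjoint spanning subhypergraphs $G_1,\dots,G_k$ of $G$, and an affine function $\ell$ such that, for all $t$ near $0$,
$$\lambda_1^Z\Big(\mathcal A_G+\sum_{j=1}^kt_j\mathcal A_{G_j}\Big)=g(t)+\ell(t).$$

*Proof.* Let $Q$ be a closed ball about $0$ of rational radius inside the domain of $g$. The set
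$$K_0=\Big\{\Big(g(s)-\xi^Ts-\sum_j\xi_j,\ \xi\Big):\ s\in Q,\ \xi\in\partial g(s)\Big\}\subset\mathbb R^{k+1}$$
is compact and $\mathbb Q$-semialgebraic. For a sufficiently large integer $M$, the function
$$h(v)=\max_{p\in K_0}v^Tp+M(v_0+\dots+v_k)$$
satisfies the assumptions of Theorem 5.1. For $t\in Q$, the subgradient inequality, with equality at $s=t$, gives
$$h(1,1+t_1,\dots,1+t_k)=g(t)+M\Big(k+1+\sum_jt_j\Big).$$
Take $G=G_0\cup\dots\cup G_k$ from Theorem 5.1. □

**Remark 5.1**
The function $\lambda_1^Z$ is $\rho$th-order semismooth at $\mathcal A$ if, as $\mathcal H\to0$,
$$\lambda_1^Z(\mathcal A+\mathcal H)-\lambda_1^Z(\mathcal A)-\langle\mathcal V,\mathcal H\rangle=O(\|\mathcal H\|^{1+\rho})\quad\text{for }\mathcal V\in\partial\lambda_1^Z(\mathcal A+\mathcal H).$$
Apply Corollary 5.1 to $g(t)=|t|^{1+\epsilon}$, where $\epsilon>0$ is rational. For $\mathcal H=t\mathcal A_{G_1}$, the left-hand side equals $-\epsilon|t|^{1+\epsilon}$. Thus the order in [13, Theorem 4.2] must tend to zero with the dimension, even at adjacency tensors of connected hypergraphs.

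**Remark 5.2**
The maximum H-eigenvalue behaves differently. Give the edges of a connected hypergraph positive weights $w_e$, and write $x^e=\prod_{i\in e}x_i$. By the Perron–Frobenius theorem [6], there is a positive vector $x$ with $\lambda x_i^m=\sum_{e\ni i}w_ex^e$ for all $i$. For $z_i=x_i\exp(s_i)$, we have
$$\lambda\sum_iz_i^m-m\sum_ew_ez^e=\sum_ew_ex^e\Big(\sum_{i\in e}\exp(ms_i)-m\exp\Big(\sum_{i\in e}s_i\Big)\Big).$$
The right-hand side is nonnegative by the arithmetic–geometric mean inequality. So any H-eigenvalue with a positive eigenvector is the maximum one. The Hessian at $s=0$ is the quadratic form
$$m\sum_ew_ex^e\sum_{\{i,j\}\subseteq e}(s_i-s_j)^2,$$
which by connectedness vanishes only on constant vectors. The implicit function theorem therefore shows that $\lambda$ is real analytic in the weights. For the maximum Z-eigenvalue, Corollary 5.1 produces every convex $\mathbb Q$-semialgebraic singularity in the same setting.

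## 6. CONCLUSION AND REMARKS

For every $m\ge3$, we have shown that the maximum Z-eigenvalues of $m$-uniform hypergraphs in $(6\kappa_m,\infty)$ are exactly the algebraic numbers in that interval. We have also shown that the necessary conditions of Lemma 2.3 become sufficient when monotonicity is strengthened to uniform increase and the values at the coordinate vectors exceed $6\kappa_m$. The following questions are not settled here.

- Which numbers in $(\kappa_m,6\kappa_m]$ occur? The constant six comes only from (4.7), and we do not expect it to be optimal.
- Does Theorem 3.1 hold for functions which are nondecreasing but not uniformly increasing? Our proof uses the margin $\gamma$ to keep the weights nonnegative and to absorb the error in Proposition 3.2(iii).
- How many vertices are needed to realize an algebraic number of given degree and height? The construction gives no useful bound.
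- Our results concern adjacency tensors. Is there an analogue for the second largest Z-eigenvalue of the characteristic tensor of [13]?

## APPENDIX

### Results from Algebraic Geometry

As before, $\mathbb F$ is $\mathbb Q$ or $\mathbb R$.

**Lemma A.1** (Finiteness theorem, cf. [20, Section 2.4])
A closed $\mathbb F$-semialgebraic subset of $\mathbb R^r$ is a finite union of sets $\{f_1\ge0,\dots,f_k\ge0\}$, where the $f_i$ are polynomials with coefficients in $\mathbb F$.

**Lemma A.2** (Resolution of singularities [11])
Let $V$ be a reduced irreducible $\mathbb F$-variety. There are a smooth $\mathbb F$-variety $\widetilde V$ and a projective $\mathbb F$-morphism $\widetilde V\to V$ which is an isomorphism over the smooth locus of $V$.

**Lemma A.3** (Infinitesimal lifting, cf. [9, Section 17])
If $\mathbb F[y]/I$ is a smooth $\mathbb F$-algebra, then the quotient map $\mathbb F[y]/I^2\to\mathbb F[y]/I$ has an $\mathbb F$-algebra section. Equivalently, there is a polynomial map $\theta$ over $\mathbb F$ with $\theta(y)\equiv y\pmod I$ and $g\circ\theta\in I^2$ for all $g\in I$.

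### Concentration Inequalities

**Lemma A.4** (cf. [12, Theorem 4])
Let $P,P'\subseteq\{1,\dots,N\}$, and let $\sigma$ be a uniform random permutation. For every $\zeta>0$,
$$\mathbb E\,\zeta^{|P\cap\sigma^{-1}P'|}\le\Big(1+\frac{|P'|}{N}(\zeta-1)\Big)^{|P|}.$$

**Lemma A.5** (cf. [25, Theorem 1.6])
Let $W_1,\dots,W_k$ be independent random $N\times N$ matrices with mean zero and operator norm at most one. For every $t>0$,
$$\Pr\big(\|W_1+\dots+W_k\|_{\mathrm{op}}\ge t\big)\le2N\exp\Big(-\frac{t^2}{2k+2t/3}\Big).$$
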